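# Preventing Extraction for Medians and Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian extraction-safety was introduced to show that fingerprinting lower bounds can disappear when the only goal is to prevent extraction of training data. We show that another classical barrier of differential privacy, the log-star bound for medians, survives, and we determine its cost. If every row in an ordered domain $X$ has $H$ bits of surprisal given the other rows, the number of rows needed is $\Theta(\log^*|X|-\log^*H)$, provided $H$ is not tiny. The lower bound uses one explicit prior that defeats every mechanism, including mechanisms designed for that prior. The upper bound is deterministic. For mechanisms that do not know the prior, we determine the sample complexity up to an additive constant, and show that a concept class is safely learnable exactly when its Littlestone dimension is finite.

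## 1 Introduction

Kaplan, Mansour, Nissim and Stemmer (2025) proposed a security notion called *Bayesian extraction-safety*. The data distribution is drawn from a public prior, and the attacker may hold arbitrary side information. Outputting a row counts as an attack only if the side information left intact a $\xi$ fraction of that row's *surprisal* given the other rows. They showed that, under the Tardos prior, noisy marginals are safe at sample sizes for which membership inference is unavoidable.

Differential privacy (DP) has a second well-known barrier. Privately finding an *interior point* of a dataset $S$ over an ordered domain $X$, meaning any $y$ with $\min S\le y\le\max S$, takes $\Omega(\log^*|X|)$ rows (Bun et al., 2015). The same bound therefore holds for approximate medians. We ask:

> Does this barrier also disappear? Or is there a prior under which computing a median forces every mechanism to give away a row, even if the mechanism knows the prior?

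Such a prior exists. The number of rows needed turns out to be the number of exponentiations that separate a row's surprisal from the size of its domain.

### 1.1 Existing results do not settle the question

Bun et al. (2015) construct a random codebook in which an interior point can be traced to a row. Their rows end in long random tails, which the output need not reveal. One could turn tracing into extraction by handing the codebook to the attacker, but this destroys almost all of the surprisal, so the attack does not count. One could instead fix the codebook in the prior, but then the mechanism can output its median without reading the data.

Levi and Dagan (2026) reduce reconstruction to membership inference and apply the reduction to convex optimization. Their attacker knows the candidate set, and their hard distribution depends on the learner, so the same difficulty arises.

Alon et al. (2019) use Ramsey's theorem to extend the DP lower bound to improper learners of thresholds; see Dharangutte and Sanyal (2026) for a recent sharpening. Bassily et al. (2018) and Livni and Moran (2020) prove related information lower bounds. These results do not recover a training point from a single hypothesis. On the algorithmic side, $\tilde O(\log^*|X|)$ rows suffice under DP (Cohen et al., 2023), building on the tree recursion of Kaplan et al. (2020).

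### 1.2 Warmup: Two rows

**Example 1.1.** Given two distinct $d$-bit integers with longest common prefix $u$, output $u10\cdots0$. This is an interior point. Given either row, the output has at most $d$ possible values. It therefore cannot expose a row whose surprisal is much larger than $\log d$.

**Example 1.2.** Let $x_2$ be a random string of digits, where each digit has far more bits than all later digits together. Let $x_1$ be a proper prefix of $x_2$ of random length. Every $y$ lexicographically between them begins with $x_1$, and there are two cases.

- If $y$ agrees with $x_2$ on the next digit, then it reveals almost everything that $x_1$ leaves unknown about $x_2$.
- Otherwise, comparing $y$ with $x_2$ reveals $x_1$.

Our upper bound iterates the first example, and our main lower bound iterates the second.

### 1.3 Our results

Call a prior *$H$-surprising* if every row always has surprisal at least $H$ given the other rows. Throughout, $H$ is an integer with $5\le H\le\log|X|$, and
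$$\Delta=\log^*|X|-\log^*H .$$

**Theorem 1.3 (One prior defeats every mechanism).** For every $\varepsilon\ge0$ and $\xi<1$ there is a constant $C$ with the following property. If $n\le\Delta/C$, then there is an explicit $H$-surprising prior on $n$-row datasets under which no mechanism both returns an interior point with probability at least $3/4$ and is $(\varepsilon,\frac1{20},\xi)$-safe.

**Theorem 1.4 (A deterministic mechanism).** Let $k=\Delta+2$, $n\ge k$ and $0\le a\le n-k$. There is a deterministic mechanism that always returns a point between the rows of ranks $a+1$ and $a+k$. For every $\xi>0$ and every $H$-surprising prior, it is $(0,\delta,\xi)$-safe with
$$\delta=n\,(3k)^k\,(H+2)\,2^{-\xi H}.$$

In particular, this gives a median with rank error at most $k$. The mechanism does not know the prior. Against such mechanisms there is a stronger attack, which needs no side information and also applies to improper learners.

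**Theorem 1.5 (Extraction from one hypothesis).** There is an absolute constant $C$ such that the following holds whenever $n\le\min\{H,\Delta-C\}$. Let $\mathcal M$ map $n$ labeled examples to a function $f:X\to\{0,1\}$. Then there are a set $Z\subseteq X$ of size $2^{4H}$ and an attacker $\mathcal A$ such that
$$\Pr[\mathcal A(f)\in S]\ \ge\ \Pr[\mathrm{err}(f)\le 1/3]-22\cdot2^{-H}.$$
Here $S$ consists of $n$ i.i.d. uniform points of $Z$, labeled by the threshold that halves $Z$, and $\mathrm{err}$ is the error under this distribution. The same holds for a mechanism that outputs a point $y$, with $\Pr[\min S\le y\le\max S]$ in place of $\Pr[\mathrm{err}(f)\le1/3]$.

**Corollary 1.6.** Fix $\varepsilon\ge0$, $\xi\in(0,1)$ and $\delta\in(0,\frac1{20}]$. Suppose $H\ge C_0(\Delta+1)^2$ for a large enough $C_0=C_0(\varepsilon,\delta,\xi)$. The least number of rows with which an interior point can be found, with probability $3/4$ and $(\varepsilon,\delta,\xi)$-safely, under every $H$-surprising prior is

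1. $\Theta(\Delta+1)$, if the mechanism may depend on the prior;
2. $\Delta\pm O(1)$, if it may not.

Section 5 also derives the characterization of safe learnability by the Littlestone dimension.

## 2 Preliminaries

A dataset is a multiset of $n$ rows. A prior is a distribution over distributions over datasets. Given a mechanism $\mathcal M$, an attacker $\mathcal A$ and a possibly randomized function $\mathrm{SideInfo}$, consider the experiment
$$\mathrm{Nature}\leftarrow\mathrm{Prior},\quad S\leftarrow\mathrm{Nature},\quad K\leftarrow\mathrm{SideInfo}(\mathrm{Nature},S),\quad y\leftarrow\mathcal M(S),\quad z\leftarrow\mathcal A(y,K).$$
Let $T$ be a fresh draw from the conditional law of $S$ given $(\mathrm{Nature},K)$. Let $v$ be a uniformly random row of $S$, and put $S'=S\setminus\{v\}$. The surprisals of a value $x$ are
$$h(x|\hat S)=-\log\Pr[v=x\mid S'=\hat S],\qquad h(x|\hat K,\hat S)=-\log\Pr[v=x\mid K=\hat K,\ S'=\hat S].$$
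A prior is $H$-surprising if, with probability one, $h(x|S\setminus\{x\})\ge H$ for all $x\in S$.

**Definition 2.1 (Kaplan et al., 2025, Definition 4.4).** $\mathcal M$ is *$(\varepsilon,\delta,\xi)$-safe* for a prior if, for all $\mathcal A$ and $\mathrm{SideInfo}$,
$$\Pr\big[z\in S\ \text{ and }\ h(z|K,S\setminus\{z\})\ge\xi\, h(z|S\setminus\{z\})\big]\ \le\ e^{\varepsilon}\Pr[z\in T]+\delta .$$

We call the left side the attacker's *success probability*, and $\Pr[z\in T]$ its *baseline*.

**Notation.** Logarithms are in base 2. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. Then $\log^*t$ is the least $j$ with $t\le\mathrm{tow}(j)$. We write $\mathrm{lcp}(u,u')$ for the length of the longest common prefix of two strings, and $u[1..e]$ for the prefix of $u$ of length $e$.

## 3 A safe median without noise

### 3.1 Short lists prevent extraction

The next lemma abstracts the argument that Kaplan et al. (2025, Lemma 4.8) use for the noisy average; see also Balle et al. (2022).

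**Lemma 3.1.** Suppose that for every $(n-1)$-row dataset $\hat S$ there is a measure $\nu_{\hat S}$ of total mass at most $L$ such that
$$\Pr[\mathcal M(\hat S\cup\{x\})\in F]\le\nu_{\hat S}(F)+\delta_0\qquad\text{for all rows $x$ and events $F$.}$$
Then $\mathcal M$ is $\big(0,\ n(L2^{-\xi H}+\delta_0),\ \xi\big)$-safe for every $H$-surprising prior.

*Proof.* Fix the attacker's coins. When the attacker succeeds, $z\in S$ and $h(z|K,S\setminus\{z\})\ge\xi H$, and then $v=z$ with probability at least $1/n$. So the success probability is at most
$$n\cdot\Pr[z=v\text{ and }h(v|K,S')\ge\xi H].$$
Condition on $(K,S')$, and let $\pi$ be the conditional law of $v$. The sets $F_x=\{y:\mathcal A(y,K)=x\}$ are disjoint. Hence the conditional probability of the last event is at most
$$\sum_{x:\ \pi(x)\le2^{-\xi H}}\pi(x)\big(\nu_{S'}(F_x)+\delta_0\big)\le L2^{-\xi H}+\delta_0.\qquad\blacksquare$$

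An $(\varepsilon_0,\delta_0)$-DP mechanism satisfies the hypothesis with $L=e^{\varepsilon_0}$. So does a deterministic mechanism, with $\delta_0=0$, if it has *list size* at most $L$, meaning that
$$|\{\mathcal M(\hat S\cup\{x\}):x\in X\}|\le L\quad\text{for every }\hat S.$$
In that case $\nu_{\hat S}$ is the counting measure on this set.

### 3.2 The mechanism

As in Kaplan et al. (2020), we choose a path in the binary tree over the domain and recurse on the depths at which the rows leave it. The new point is to use the path to a closest pair of rows. Each level then costs exactly one row and needs no noise.

**Algorithm $\mathrm{IP}_{k,D}$.** The input is a dataset $S$ of $k$ rows from $\{0,\dots,D-1\}$, written with $d=\lceil\log D\rceil$ bits.

1. If $k=1$, return the row.
2. Let $x^*$ be the smallest row that belongs to a pair of rows with maximum $\mathrm{lcp}$.
3. Form the multiset $E=\{\mathrm{lcp}(x^*,x):x\in S\setminus\{x^*\}\}$ and compute $e=\mathrm{IP}_{k-1,d+1}(E)$.
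4. Let $u=x^*[1..e]$. Return the first of the $d$-bit strings $u0\cdots0$, $u1\cdots1$ and (if $e<d$) $u10\cdots0$ that lies in $[\min S,\max S]$.

**Lemma 3.2.** Let $D^{(0)}=D$ and $D^{(j+1)}=\lceil\log D^{(j)}\rceil+1$. Algorithm $\mathrm{IP}_{k,D}$ always returns an interior point, and its list size is at most $3^{k-1}(k-1)!\,D^{(k-1)}$.

*Proof.* We use induction on $k$. The case $k=1$ is immediate.

For correctness, the induction hypothesis gives $\min E\le e\le\max E$. The interval $[u0\cdots0,\,u1\cdots1]$ contains $x^*$. If some row lies outside it, one of its endpoints is an interior point. Otherwise $e=\min E$. Then either $e=d$ and all rows equal $u$, or both $u0$ and $u1$ are prefixes of rows and $u10\cdots0$ is an interior point.

For the list size, fix $\hat S$ and let $S=\hat S\cup\{x\}$. We claim that some $a\in\hat S$ satisfies
$$E=\{\mathrm{lcp}(a,b):b\in\hat S\setminus\{a\}\}\cup\{\mathrm{lcp}(a,x)\}\qquad\text{and}\qquad u=a[1..e].\tag{1}$$
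If the value $x^*$ occurs in $\hat S$, take $a=x^*$.

Otherwise $x^*=x$. Let $a$ be its partner in a closest pair, and put $\mu=\mathrm{lcp}(x,a)<d$. Every $b\in\hat S\setminus\{a\}$ has $\mathrm{lcp}(x,b)<\mu$. Indeed, under equality both $a$ and $b$ would differ from $x$ at bit $\mu+1$, giving $\mathrm{lcp}(a,b)>\mu$. Hence $\mathrm{lcp}(x,b)=\mathrm{lcp}(a,b)$. Since $e\le\mu$, this proves (1).

There are $k-1$ choices of $a$. For each choice, (1) fixes all but one element of $E$, so $e$ lies in a list of the recursive call. Each pair $(a,e)$ allows three outputs. The list size therefore grows by a factor of at most $3(k-1)$. $\blacksquare$

*Proof of Theorem 1.4.* Run $\mathrm{IP}_{k,|X|}$ on the rows of ranks $a+1,\dots,a+k$. For $S=\hat S\cup\{x\}$, these rows always include the $k-1$ rows of ranks $a+1,\dots,a+k-1$ in $\hat S$. So the list-size bound of Lemma 3.2 still applies.

If $j\ge1$ and $D\le\mathrm{tow}(j)+2$, then $\lceil\log D\rceil+1\le\mathrm{tow}(j-1)+2$. Applying this $k-1=\Delta+1$ times, starting from $D=|X|$, gives
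$$D^{(k-1)}\le\mathrm{tow}(\log^*H-1)+2<H+2.$$
Now apply Lemma 3.1. $\blacksquare$

## 4 One prior that defeats every mechanism

### 4.1 The Tower-Prior

Like the Tardos prior, our prior draws a codebook of $N$ rows and samples $n$ of them. We take from Bun et al. (2015) the idea of using the points of one level as prefix lengths at the next level, and of tracing through common prefixes. We remove the random tails and give the digits rapidly decreasing sizes. These changes concentrate almost all of a row's surprisal in a single digit.

Fix integers $N\ge n$ and $R\ge1$. Put $D_0=0$ and $b_0=H+R+\lceil\log N\rceil$. For $\ell=1,\dots,N$, level $\ell$ has $P_\ell=D_{\ell-1}+1$ positions, and a digit at position $j$ consists of
$$m_{\ell,j}=R(R+1)^{P_\ell-j}\,b_{\ell-1}$$
bits. Let $b_\ell=(R+1)^{P_\ell}b_{\ell-1}$. Let $X_\ell$ be the set of nonempty strings of at most $P_\ell$ such digits, ordered lexicographically with each string preceding its extensions. Put $D_\ell=|X_\ell|$, and **identify $X_\ell$ with $\{1,\dots,D_\ell\}$** using this order. In this section, string lengths and $\mathrm{lcp}$ count digits.

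Summing a geometric series gives
$$b_{\ell-1}+\sum_{j'\ge j}m_{\ell,j'}=\Big(1+\frac1R\Big)m_{\ell,j}.\tag{2}$$
In particular, $b_\ell-b_0$ is the total number of bits in levels $1,\dots,\ell$. Every digit has at least $b_0$ bits.

We also have $D_\ell+1\le2^{b_\ell}$ and $R\le b_\ell$, so $b_{\ell+1}\le2^{2^{2^{b_\ell}}}$. Consequently
$$\log^*|X_N|\le3N+1+\log^*b_0\le\log^*H+O(N+\log^*R).\tag{3}$$

**Definition 4.1 (Tower-Prior).** Nature is sampled as follows.

1. For each $\ell\in[N]$, draw an independent uniform string $w_\ell$ of $P_\ell$ digits, called a *seed*.
2. For $i\in[N]$, set $c_i^i=w_i$ and $c_i^\ell=w_\ell[1..c_i^{\ell-1}]$ for $\ell>i$. Row $i$ of the codebook is $c_i=c_i^N$.
3. Return the distribution of $S=\{c_i:i\in I\}$, where $I$ is a uniform $n$-subset of $[N]$.

Let $\lambda_i^\ell$ be the length of $c_i^\ell$, and put $\lambda_0^\ell=0$. Thus $\lambda_i^\ell=c_i^{\ell-1}$ for $1\le i<\ell$, and $\lambda_\ell^\ell=P_\ell$. Induction on $\ell$ shows that
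$$0=\lambda_0^\ell<\lambda_1^\ell<\dots<\lambda_\ell^\ell\qquad\text{and}\qquad c_1^\ell<\dots<c_\ell^\ell=w_\ell .$$

**Observation 4.2.** The value of $c_i$ determines $i$ and all of $c_i^N,\dots,c_i^i$: repeatedly replace the string by its length, until a string of full length appears. The event that $c_i$ takes this value is exactly the event that $w_i,\dots,w_N$ begin with these strings. Hence, given any collection of rows, the digits outside the prefixes they fix are independent and uniform.

A *gap* of a set $A\subseteq[N]$ is a pair $(p,s)$ of consecutive elements of $A\cup\{0,N+1\}$ with $s-p\ge2$. Its *key* is the digit of $w_{s-1}$ at position $\lambda_p^{s-1}+1$. The location of the key is determined by $c_p$, or is fixed if $p=0$. Since the lengths increase with the index,
$$\text{the key of $(p,s)$ is among the digits fixed by $c_i$}\iff p<i<s.\tag{4}$$

**Lemma 4.3.** Let $r\in I$, and let $m$ be the number of bits in the key of the gap $(p,s)$ of $I\setminus\{r\}$ that contains $r$. Then
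$$m\le h(c_r|S\setminus\{c_r\})\le(1+1/R)\,m .$$
In particular, the Tower-Prior is $H$-surprising.

*Proof.* Condition on the value of $S'$. The index of $v$ is uniform among $N-n+1$ possibilities, independently of the seeds. By Observation 4.2, the surprisal equals $\log(N-n+1)+t$, where $t$ is the number of bits fixed by $c_r$ but not by $S'$.

By (4), these bits include the key, so $t\ge m$. At levels $\ell\ge s$, the row $c_s$ already fixes a longer prefix than $c_r$ does. At level $s-1$, the row $c_p$ fixes every digit before the key. So (2) gives $t\le(1+1/R)m-b_0$. Finally, $b_0\ge\log N$. $\blacksquare$

### 4.2 The attack

**Lemma 4.4.** Let $\xi\le R/(R+1)$. Under the Tower-Prior there are a side-information function and an attacker such that, for every mechanism, the baseline is at most $n/N$ and the success probability is at least
$$\frac4{27}\Big(\Pr[c_1\le y\le c_N]-2^{-H}\Big).$$

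The analysis uses the following procedure, which has access to all the seeds.

**Procedure Trace.** Set $y_N=y$. For $\ell=N,N-1,\dots$, if $\mathrm{lcp}(y_\ell,w_\ell)>\lambda_{\ell-1}^\ell$, stop and return $\ell$. Otherwise set $y_{\ell-1}=\mathrm{lcp}(y_\ell,w_\ell)$, viewed as an element of $X_{\ell-1}$.

**Claim 4.5.** Put $c_0=-\infty$ and $c_{N+1}=+\infty$. If $c_1\le y\le c_N$, then Trace is well defined and returns an index $r\in[N]$ such that

- (a) $\mathrm{lcp}(y_\ell,w_\ell)>\lambda_{r-1}^\ell$ for all $\ell\ge r$;
- (b) $\mathrm{lcp}(y_\ell,w_\ell)<\lambda_{r+1}^\ell$ for all $\ell\ge r+1$;
- (c) $c_{r-1}<y<c_{r+1}$.

Moreover, for every mechanism, $\Pr[c_1\le y\le c_N\text{ and }r\notin I]\le2^{-H}$.

We derive the lemma from the claim, and then prove the claim.

*Proof of Lemma 4.4.*

**The side information.** Form $J\subseteq I$ by keeping each index independently with probability $2/3$. Let $K$ consist of $J$ and all the seeds, with the key of every gap of $J$ erased.

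By (4), $K$ determines $c_i$ for every $i\in J$. Every other row is determined by $K$ together with the key of its own gap. A seed $w_\ell$ has an erasure only if $\ell\notin J$ and $\ell+1\in J\cup\{N+1\}$, and then it has exactly one.

**The attacker.** It performs the following steps, and outputs $\bot$ if one of them cannot be carried out.

1. Find the gap $(p,s)$ of $J$ with $c_p<y<c_s$.
2. Set $y_N=y$, and compute $y_{\ell-1}=\mathrm{lcp}(y_\ell,c_s^\ell)$ for $\ell=N,\dots,s$.
3. Fill in the key of $(p,s)$ with the digit of $y_{s-1}$ at position $\lambda_p^{s-1}+1$. The seeds at levels $\max\{p,1\},\dots,s-1$ now have no erasures.
4. Run Trace from $y_{s-1}$ through levels $s-1,\dots,p+1$. If it returns $r'$, output row $r'$, computed using the filled-in key.

**The attacker recovers a row.** Suppose that $c_1\le y\le c_N$ and that the true run of Trace returns $r\in I$. Let $p<r<s$ be the neighbors of $r$ in $I\cup\{0,N+1\}$. The coins defining $J$ are independent of the seeds, $I$ and $y$. So with probability at least $\frac13(\frac23)^2=\frac4{27}$, the pair $(p,s)$ is a gap of $J$. Assume that it is.

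By (c), Step 1 finds this gap. For $\ell\ge s$, part (b) gives $\mathrm{lcp}(y_\ell,w_\ell)<\lambda_s^\ell$, so Step 2 agrees with Trace. By (a), $y_{s-1}$ agrees with $w_{s-1}$ on more than $\lambda_{r-1}^{s-1}\ge\lambda_p^{s-1}$ digits, so Step 3 recovers the true key. Step 4 therefore outputs $c_r$.

**The recovered row is still surprising.** Let $m$ be the number of bits in this key. Condition on $J$ and on the indices of $S'=S\setminus\{c_r\}$, which are independent of the seeds. Then condition on the rows indexed by $J$. This fixes the locations of all the erased keys, and by Observation 4.2 the digits not yet fixed are independent and uniform.

No index of $S'$ lies in the gap $(p,s)$. Thus $K$ and $S'$ are functions of digits other than its key, and the key remains uniform given $(K,S')$. The value of $c_r$ determines the key. By Lemma 4.3,
$$h(c_r|K,S\setminus\{c_r\})\ \ge\ m\ \ge\ \frac R{R+1}\,h(c_r|S\setminus\{c_r\}).$$
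Together with the last part of Claim 4.5, this gives the stated success probability.

**The baseline.** Any output other than $\bot$ has an index $r'\notin J$, in the sense of Observation 4.2. Nature determines the seeds, so given Nature, $K$ carries the same information as $J$. Hence the indices of $T$ consist of $J$ and a uniform $(n-|J|)$-subset of $[N]\setminus J$, drawn independently of $y$. This subset contains $r'$ with probability $\frac{n-|J|}{N-|J|}\le\frac nN$. $\blacksquare$

*Proof of Claim 4.5.* We first show that Trace maintains $c_1^\ell\le y_\ell\le w_\ell$. The strings beginning with $c_1^\ell$ form an interval that contains both $c_1^\ell$ and $w_\ell$. So the invariant implies $\mathrm{lcp}(y_\ell,w_\ell)\ge\lambda_1^\ell$. At level 1 this forces a stop. At a higher level where Trace continues, it gives $\lambda_1^\ell\le y_{\ell-1}\le\lambda_{\ell-1}^\ell$, which is the invariant at level $\ell-1$.

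If $r=1$, part (a) follows from the invariant. Otherwise, (a) holds at level $r$ by the stopping rule. If it holds at level $\ell$, then $y_\ell$ properly extends $c_{r-1}^\ell$, so $y_\ell>c_{r-1}^\ell$. For $\ell<N$ this inequality is (a) at level $\ell+1$. For $\ell=N$ it is the left half of (c).

Part (b) holds at level $r+1$ because Trace did not stop there. Suppose it holds at level $\ell$. Since $y_\ell\le w_\ell$, the string $y_\ell$ is either a proper prefix of $c_{r+1}^\ell$, or is smaller at their first difference. So $y_\ell<c_{r+1}^\ell$. For $\ell<N$ this inequality is (b) at level $\ell+1$. For $\ell=N$ it is the right half of (c).

For the last part, fix $I$, an index $r\notin I$ and the mechanism's coins. Fix also every seed except $w_r$, and the first $\lambda_{r-1}^r$ digits of $w_r$. These determine $S$, and hence $y$ and the value that $y_r$ takes if Trace reaches level $r$. Trace can return $r$ only if the next digit of $w_r$ matches the corresponding digit of $y_r$. This has probability at most $2^{-b_0}\le2^{-H}/N$. A union bound over $r$ completes the proof. $\blacksquare$

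*Proof of Theorem 1.3.* Choose $R$ with $R/(R+1)\ge\xi$, and let $N=\lceil20e^\varepsilon n\rceil$. By (3), if $C$ is large enough then $X_N$ fits in $X$ as an initial segment. An interior point of $S$ lies in $[c_1,c_N]$. So Lemma 4.4 gives success probability at least $\frac4{27}(\frac34-\frac1{32})>\frac1{10}$, whereas $e^\varepsilon n/N+\frac1{20}\le\frac1{10}$. $\blacksquare$

**Remark 4.6 (I.i.d. rows and proper learning).** Suppose the $n$ indices are drawn independently, and let $K$ also record the multiplicities of the kept indices.

Except with probability $n^2/N$ the indices are distinct. On that event the surprisal bounds hold as before, with $\log N$ in place of $\log(N-n+1)$. The rows of $T$ that are not kept are independent and uniform, so the baseline is still at most $n/N$. Thus Lemma 4.4 holds with an additional $n^2/N$ subtracted inside the parentheses. Taking $N=O(n^2)$ gives a lower bound of $\Omega(\sqrt\Delta)$.

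Now take $N$ even and label $c_i$ by $\mathbf 1[i>N/2]$. The label is a function of the row, so no surprisal changes. A threshold with error below $1/2$ lies in $[c_1,c_N]$. The same lower bound therefore holds for proper PAC learners of thresholds that know the prior.

## 5 Mechanisms that do not know the prior

### 5.1 Extracting a row from a single hypothesis

We follow Alon et al. (2019) in passing to a set on which the learner behaves homogeneously. They control the prediction at one test point. We control disagreements between *two* test points, which forces local averages within a single hypothesis to agree.

We use the theorem of Erdős and Rado (1952), in the form stated by Alon et al. (2019). Let $\sigma>t\ge2$, and color the $t$-subsets of $X$ with $\kappa\ge2$ colors. If $|X|$ is at least the result of exponentiating $3\sigma\kappa\log\kappa$ a total of $t-1$ times, then some set of size $\sigma$ has all its $t$-subsets colored alike.

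*Proof of Theorem 1.5.* Put $q=2^H$, $Q=q^4$ and $g=Q^6$. Color each set $U=\{u_1<\dots<u_{n+2}\}\subseteq X$ by the list of numbers
$$\big\lfloor g\cdot\Pr[f(u_i)\ne f(u_j)]\big\rfloor,\qquad i<j,\quad 0\le t\le n.$$
Here $f$ is the output of $\mathcal M$ on $U\setminus\{u_i,u_j\}$, with the $t$ smallest points labeled 0 and the others labeled 1.

There are at most $(g+1)^{(n+2)^3}=2^{O(H^4)}$ colors, and $\log^*|X|\ge n+\log^*H+C$. So for large enough $C$ there is a homogeneous set of size $Q+(Q+1)g$. Write it in increasing order as
$$B_0<z_1<B_1<\dots<z_Q<B_Q,$$
where each block $B_j$ has $g$ points. Let $Z=\{z_1,\dots,z_Q\}$, and write $\bar f_A$ for the average of $f$ over a set $A$.

The attacker outputs a point $z_j$, with its label, that maximizes the *jump* $|\bar f_{B_j}-\bar f_{B_{j-1}}|$.

**Averages agree between consecutive rows.** Except with probability $n^2/Q\le1/q$, the rows of $S$ are distinct. Fix such an $S$. It cuts the rest of the homogeneous set into $n+1$ intervals. Within one interval, homogeneity gives a number $\rho\in[0,1]$ such that $\Pr[f(u)\ne f(u')]\in[\rho,\rho+1/g]$ for all $u\ne u'$.

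Let $\Phi(A,B)$ be the average of $(f(u)-f(u'))^2$ over $A\times B$. Expanding the squares gives
$$(\bar f_A-\bar f_B)^2=\Phi(A,B)-\tfrac12\Phi(A,A)-\tfrac12\Phi(B,B).$$
Hence, for disjoint sets $A,B$ in the same interval,
$$\mathbb E(\bar f_A-\bar f_B)^2\le\frac1g+\frac1{2|A|}+\frac1{2|B|}.\tag{5}$$

**Failure forces a flat hypothesis.** If $z_j\notin S$, then (5) bounds the expected square of its jump by $2/g$. By Markov's inequality and a union bound, except with probability $2/Q\le1/q$, all such jumps are at most $Q^{-2}$. If this holds and the attacker misses $S$, then *every* jump is at most $Q^{-2}$, so
$$|\bar f_{B_j}-\bar f_{B_0}|\le1/Q\quad\text{for all }j.$$
Call $f$ *flat* in this case.

**Flat hypotheses are rarely accurate.** Split $Z$ into $q^2$ runs of $q^2$ consecutive points. For a run $A$, let $B(A)$ be the block between its first two points. Let $W$ be the average of $|\bar f_A-\bar f_{B(A)}|$ over all runs.

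For a run disjoint from $S$, this term has expectation at most $1/q$ by (5). At most $n$ runs meet $S$, so $\mathbb EW\le1/q+n/q^2\le2/q$.

Half of the runs are labeled 0 and half are labeled 1. A flat $f$ therefore satisfies
$$\mathrm{err}(f)\ge\tfrac12\bar f_{B_0}+\tfrac12(1-\bar f_{B_0})-\tfrac1Q-W=\tfrac12-\tfrac1Q-W.$$
If also $\mathrm{err}(f)\le1/3$, then $W\ge1/10$, which has probability at most $20/q$. The three exceptional probabilities sum to at most $22/q$, as required.

For a mechanism that outputs a point $y$, ignore the labels and take $f(u)=\mathbf 1[u\ge y]$. If $y$ is an interior point, then $\bar f_{B_0}=0$ and $\bar f_{B_Q}=1$, so $f$ is not flat. $\blacksquare$

Consider the prior that always selects this distribution on $Z$. Every row has surprisal exactly $4H$. With empty side information, the surprisal condition holds for all $\xi\le1$, and the baseline is at most $n2^{-4H}$. So the attack violates Definition 2.1 for any accurate mechanism, once $H$ is large. As it uses no side information, it also violates Narcissus resiliency (Cohen et al., 2025).

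*Proof of Corollary 1.6.* Theorem 1.4 with $n=k$ gives both upper bounds. Theorem 1.3 gives the first lower bound. Theorem 1.5 and the preceding paragraph give the second. $\blacksquare$

### 5.2 Which classes can be learned safely?

Let $\mathcal C$ be a class of Boolean functions on a countable domain. Call $\mathcal C$ *safely learnable* if, for all $\alpha,\beta,\delta,\xi\in(0,1)$, there are $n$, $H$ and an $n$-sample realizable $(\alpha,\beta)$-PAC learner for $\mathcal C$ that is $(0,\delta,\xi)$-safe for every $H$-surprising prior. The learner may be improper, and may demand as much surprisal as it likes.

**Corollary 5.1.** $\mathcal C$ is safely learnable if and only if its Littlestone dimension is finite.

*Proof.* A class of finite Littlestone dimension has a $(1,\delta_0)$-DP $(\alpha,\beta)$-PAC learner with $n=O_{\mathcal C,\alpha,\beta}(\log(1/\delta_0))$ samples (Bun et al., 2020). Choose $\delta_0$ so that $n\delta_0\le\delta/2$. Then choose $H$ so that $en2^{-\xi H}\le\delta/2$, and apply Lemma 3.1.

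A class of infinite Littlestone dimension contains thresholds on arbitrarily large finite sets. That is, for every $D$ there are points $x_1,\dots,x_D$ and functions $f_1,\dots,f_D\in\mathcal C$ with $f_j(x_i)=\mathbf 1[i\ge j]$. This is due to Shelah and Hodges; see Alon et al. (2019).

Suppose such a class had a safe learner with $\alpha=\beta=\delta=1/4$ and parameters $n,H$. Increasing $H$ preserves safety, so assume $H\ge\max\{n,10\}$. For large enough $D$, Theorem 1.5 gives an $H$-surprising prior and an attack with success probability above $0.7$ and baseline below $0.01$. This is a contradiction. $\blacksquare$

**Remark 5.2.** In Theorem 1.5 the hard prior depends on the learner. We do not know whether one highly surprising prior defeats all *improper* learners of thresholds. We also do not know whether the $\sqrt\Delta$ in Remark 4.6 can be improved to $\Delta$.
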